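\documentclass[final,3p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathcal{F}}
\newcommand{\QC}{\mathcal{C}}
\newcommand{\QD}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\con}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Quasi Conjunction, Logical Dependencies and Walks in Digraphs:\\
Exact Lower Bounds for Irredundant, Highly Probable Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gilio and Sanfilippo proved that, under logical independence, the probability of the quasi conjunction of $n$ conditional events ranges between the Lukasiewicz t-norm and the Hamacher t-conorm of their probabilities $p_i$. We extend this theorem to logically dependent events. Call a family irredundant if its quasi conjunction can be true and each member can be the only false one. For every irredundant family and every coherent assessment with $\sum_i(1-p_i)\le 1/2$, we give the exact lower bound in terms of generating functions of walks in digraphs. The constant $1/2$ cannot be increased. We also give the exact upper bound when each member can be false, each can be true with the others void, and the odds add up to at most $1$. Under further structural conditions, which logical independence implies, both formulas hold for all coherent assessments. We obtain both bounds on the whole unit cube when the logical relations involve only consequents or only antecedents, and for the $n$-conditional event of the Loop rule on logically independent events. Finally, if all assessments on a family are coherent and the lower bound is a t-norm, we show that it is the minimum, the product, the Lukasiewicz t-norm or the Hamacher product.
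\end{abstract}
\end{frontmatter}

\section{Introduction}
A default ``if $H$, then normally $E$'' admits exceptions, and in the logic of Adams (\cite{Adams75}) it is read as a high probability for the conditional event $E|H$. Several defaults are combined by their quasi conjunction, which underlies the characterization of entailment from a conditional knowledge base (\cite{Adams75,DP94}). One therefore wants to know exactly how the probabilities $p_1,\ldots,p_n$ of the premises constrain the probability of their quasi conjunction. We study this question under coherence, so conditioning events may have probability zero.

For logically independent events the answer is the interval
\begin{equation}\label{GS}
[\,T_L(p_1,\ldots,p_n),\;S_0^H(p_1,\ldots,p_n)\,],
\end{equation}
where $T_L$ is the Lukasiewicz t-norm and $S_0^H$ is the Hamacher t-conorm. This was proved by Gilio for $n=2$ (\cite{Gilio04}) and by Gilio and Sanfilippo in general (\cite[Theorem 8]{GS13}). However, the defaults of a knowledge base usually share events, and then (\ref{GS}) need not be sharp. Four particular dependencies are solved separately in \cite{GS13}: inclusion chains, the compound probability theorem, the Or rule (see also \cite{Gilio12}) and the biconditional event. They lead to the minimum, the product and the Hamacher t-norm.

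Later work gives sharp bounds for other trivalent conjunctions of two conditional events (\cite{San18,GS23}), for conjunctions defined as conditional random quantities (\cite{GS21}), and for individual inference rules (e.g., \cite{CPS26}). For a given numerical assessment on an arbitrary family, the bounds can be computed by linear programming (\cite{BG00}). Closest in spirit to our question are the studies of Adams and Levine (\cite{AL75}) and of Adams (\cite{Adams81}), which relate the uncertainty of a conclusion to how essential its premises are. We know of no earlier exact formula for quasi conjunction which covers all irredundant families.

Our main result, Theorem \ref{LOW}, is such a formula for the lower bound. It holds for every irredundant family when $\sum_i(1-p_i)\le1/2$, and for all coherent assessments under two further structural conditions. Theorem \ref{UP} is a companion result for the upper bound, under a different hypothesis on the family. Together they contain (\ref{GS}). The Lukasiewicz, product and Hamacher t-norms arise from the complete digraph, a linear order and the empty digraph.

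We first fix the notation for coherence and walks (Section 2). Then we prove the two theorems, and we solve the cases of arbitrary relations among the consequents alone or among the antecedents alone (Section 3). Next we examine when the bounds (\ref{GS}) remain sharp, and which t-norms and t-conorms can replace them (Section 4). Duality gives results on quasi disjunction (Section 5). We then determine the interval for the $n$-conditional event, which in \cite{GS13} is computed only for $n=2$ (Section 6), and we indicate what remains open (Section 7).

The tools are classical: linear programming duality, used for probability bounds by Hailperin (\cite{Hai65}), the transfer-matrix method (\cite[Section 4.7]{Stanley}), and Howard's policy improvement (\cite{Howard}). Our point is that, near certainty, only constituents which falsify at most one premise are needed. The linear program then has the form of a Leontief substitution system (\cite{Veinott}).

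\section{Some Preliminary Notions}
\subsection{Constituents and coherence}
Let $n\ge2$, $J_n=\{1,\ldots,n\}$ and $\F_n=\{E_i|H_i:\ i\in J_n\}$, with $H_i\ne\emptyset$. The $i$th member is true on $V_i=E_iH_i$, false on $F_i=E_i^cH_i$ and void on $H_i^c$. For disjoint sets $X,Y\subseteq J_n$, not both empty, we put
\[
\con{X}{Y}=\bigwedge_{i\in X}V_i\wedge\bigwedge_{i\in Y}F_i\wedge\bigwedge_{i\notin X\cup Y}H_i^c .
\]
The possible events of this form are the \emph{constituents}. They partition $\mathcal H_n=H_1\vee\cdots\vee H_n$. The \emph{quasi conjunction} and the \emph{quasi disjunction} are
\[
\QC(\F_n)=F_1^c\cdots F_n^c\,|\,\mathcal H_n,\qquad \QD(\F_n)=(V_1\vee\cdots\vee V_n)\,|\,\mathcal H_n .
\]
Thus $\QC(\F_n)$ is true on $\con XY$ if $Y=\emptyset$, and false otherwise.

For an assessment $p=(p_1,\ldots,p_n)\in[0,1]^n$ on $\F_n$ we write $p_X=(p_i)_{i\in X}$ and
\[
q_i=1-p_i,\qquad r_i=q_i/p_i\quad(p_i>0),\qquad o_i=p_i/q_i\quad(p_i<1).
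\]
A \emph{mass distribution} $\lambda$ assigns a nonnegative number to each constituent and is extended by additivity. We use the geometrical characterization of coherence in the following form (\cite{Gilio90}; see \cite[Theorem 1]{GS13}).

\begin{theorem}\label{COH}
The assessment $p$ is coherent if and only if, for every nonempty $J\subseteq J_n$, some mass distribution $\lambda$ satisfies $\lambda(\bigvee_{j\in J}H_j)>0$ and
\begin{equation}\label{BAL}
q_j\lambda(V_j)=p_j\lambda(F_j),\qquad j\in J.
\end{equation}
\end{theorem}

A nonzero mass distribution which satisfies (\ref{BAL}) for $J=J_n$ is called a \emph{solution}. Its \emph{value} is the fraction of its total mass carried by the constituents $\con X\emptyset$. It is \emph{normalized} if its total mass is $1$. If a solution gives positive mass to every $H_i$, then $p$ is coherent.

\begin{lemma}\label{EXT}
Let $p$ be coherent. Then $z=P[\QC(\F_n)]$ is a coherent extension of $p$ if and only if $z$ is the value of a solution.
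\end{lemma}
\begin{proof}
Apply Theorem \ref{COH} to $\F_n\cup\{\QC(\F_n)\}$, which has the same constituents as $\F_n$. The condition for the whole family says that a solution of value $z$ exists. Such a solution serves every subfamily which contains $\QC(\F_n)$, because $\lambda(\mathcal H_n)>0$. The other subfamilies are served by the coherence of $p$.
\end{proof}
The normalized solutions form a compact convex set. Hence the coherent extensions form a closed interval, which we denote by $[l,u]$.

\subsection{T-norms and t-conorms}
A t-norm is a commutative, associative, nondecreasing operation on $[0,1]$ with neutral element $1$. A t-conorm has neutral element $0$ instead. Both extend to $n$ arguments by associativity. We need
\[
T_M(p)=\min_ip_i,\quad T_P(p)=\prod_ip_i,\quad T_L(p)=\max\Big(0,1-\sum_iq_i\Big),\quad T_0^H(p)=\frac1{1+\sum_ir_i},
\]
\[
S_M(p)=\max_ip_i,\qquad S_0^H(p)=\frac{\sum_io_i}{1+\sum_io_i}.
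\]
Here $T_0^H(p)=0$ if some $p_i=0$, and $S_0^H(p)=1$ if some $p_i=1$. Empty sums are $0$.

\subsection{Walks in a digraph}
Let $p\in(0,1]^n$. A digraph $G$ on $J_n$ is given by sets $N_i\subseteq J_n\setminus\{i\}$, and we write $i\to j$ when $j\in N_i$. A \emph{walk} is a sequence $i_1\to\cdots\to i_k$ with $k\ge1$, in which vertices may be repeated. Its \emph{weight} is $r_{i_1}\cdots r_{i_k}$. For $X\subseteq J_n$ we define
\[
w_G(X)=1+\sum_{k\ge1}\ \sum_{\substack{i_1\to\cdots\to i_k\\ i_1\in X}}r_{i_1}\cdots r_{i_k}\in[1,\infty],\qquad v_i=w_G(N_i),\qquad T_G(p)=\frac1{w_G(J_n)},
\]
with $1/\infty=0$. The number $w_G(X)$ does not decrease when $X$ is enlarged or arcs are added.

We say that $G$ \emph{converges} if $w_G(J_n)<\infty$ or, equivalently, if all $v_i$ are finite. Let $M$ be the matrix with entry $r_j$ in position $(i,j)$ when $i\to j$, and $0$ elsewhere. Then $v=\sum_{k\ge0}M^k\one$. So $G$ converges exactly when the spectral radius of $M$ is less than $1$, and in that case
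\begin{equation}\label{WALK}
v=(I-M)^{-1}\one,\qquad w_G(X)=1+\sum_{j\in X}r_jv_j=\frac{\det(I-M+\one\, r_X^{\,t})}{\det(I-M)} .
\end{equation}
Here $r_X$ is the column vector with entries $r_j$ for $j\in X$ and $0$ otherwise. In \ref{APP} we check that
\begin{equation}\label{THREE}
T_G=\begin{cases}
T_0^H,&\text{if $G$ has no arcs},\\
T_P,&\text{if $i\to j$ exactly when $j<i$},\\
T_L,&\text{if $i\to j$ for all $i\ne j$}.
\end{cases}
\end{equation}

\section{Lower and Upper Bounds for Quasi Conjunction}
The lower bound will be expressed through the constituents which falsify at most one member. We put
\[
\N_0=\{X\neq\emptyset:\con X\emptyset\ne\emptyset\},\qquad \N_i=\{X:\con X{\{i\}}\ne\emptyset\},\quad i\in J_n .
\]

\begin{definition}
The family $\F_n$ is \emph{irredundant} if $\N_0,\N_1,\ldots,\N_n$ are all nonempty. An irredundant family is \emph{reducible} if, for every constituent $\con XY$ with $Y\ne\emptyset$, there are sets $X_i\in\N_i$, $i\in Y$, with $X\subseteq\bigcup_{i\in Y}X_i$.
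\end{definition}
For $i\in J_n$, the condition $\N_i\ne\emptyset$ says that the material conditional $H_i^c\vee E_i$ is not a logical consequence of the other ones. The condition $\N_0\neq\emptyset$ only excludes a quasi conjunction which is never true.

\begin{definition}
For an irredundant family, let $\GG$ be the set of digraphs with $N_i\in\N_i$ for all $i\in J_n$. The assessment $p$ is \emph{subcritical} if $p\in(0,1]^n$ and every $G\in\GG$ converges. We put
\begin{equation}\label{DEFL}
L(p)=\min_{G\in\GG,\ X\in\N_0}\ \frac1{w_G(X)}
\end{equation}
if $p$ is subcritical, and $L(p)=0$ otherwise.
\end{definition}
Only the maximal members of $\N_0,\ldots,\N_n$ matter in (\ref{DEFL}). If each of these collections has a largest member, then (\ref{DEFL}) is a single ratio of determinants, by (\ref{WALK}).

\subsection{The Lower Bound}
\begin{lemma}\label{KEY}
Let $\F_n$ be any family, let $p\in(0,1]^n$ be coherent, and let $G$ be a convergent digraph.
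\begin{itemize}
\item[(a)] If $N_i\in\N_i$ for all $i\in J_n$ and $X\in\N_0$, then $l\le1/w_G(X)$.
\item[(b)] Let $K\ge1$ satisfy $w_G(X)\le K$ for all $X\in\N_0$. Suppose that
\begin{equation}\label{DUAL}
w_G(X)\le\sum_{i\in Y}v_i
\end{equation}
for every constituent $\con XY$ such that $Y\ne\emptyset$ and $p_i<1$ for all $i\in Y$. Then $l\ge1/K$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $x_j$ be the total weight of the walks which start in $X$ and end at $j$. Removing the last vertex of a walk gives
\[
x_j=r_j\Big(\one_{j\in X}+\sum_{i:\,i\to j}x_i\Big).
\]
Put mass $1$ on $\con X\emptyset$ and mass $x_j$ on $\con{N_j}{\{j\}}$, for $j\in J_n$. The displayed equation reads $\lambda(F_j)=r_j\lambda(V_j)$, so $\lambda$ is a solution. Its total mass is $w_G(X)$, and its value is $1/w_G(X)$.

(b) Let $\lambda$ be a normalized solution of value $z$. Multiply the equation $r_j\lambda(V_j)-\lambda(F_j)=0$ by $v_j$ and sum over $j$. Adding the total mass and using (\ref{WALK}), we obtain
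\begin{equation}\label{IDL}
1=\sum_{\con XY}\lambda(\con XY)\Big(w_G(X)-\sum_{i\in Y}v_i\Big).
\end{equation}
If $p_i=1$ for some $i\in Y$, the constituent has mass zero. The other terms with $Y\ne\emptyset$ are nonpositive by (\ref{DUAL}). The terms with $Y=\emptyset$ add up to at most $zK$. Hence $zK\ge1$.
\end{proof}

\begin{theorem}\label{LOW}
Let $\F_n$ be irredundant and let $p$ be coherent. Then $l=L(p)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\sum_{i=1}^n(1-p_i)\le1/2$ or, more generally, $p\in(0,1]^n$ and $T_G(p)\ge1/2$ for all $G\in\GG$;
\item[(ii)] $\F_n$ is reducible and $p$ is subcritical;
\item[(iii)] $\F_n$ is reducible and $\con\emptyset{\{i\}}\ne\emptyset$ for all $i\in J_n$.
\end{itemize}
\end{theorem}
\begin{proof}
By (\ref{THREE}) we have $T_G\ge T_L$ for every $G$. So the first condition in (i) implies the second, and the second implies that $p$ is subcritical.

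Assume first that $p$ is subcritical. Lemma \ref{KEY}(a) gives $l\le L(p)$. For the opposite inequality, choose $G\in\GG$ for which $v_1+\cdots+v_n$ is largest. We claim that
\begin{equation}\label{BELL}
w_G(X)\le v_i\qquad\text{for all }i\in J_n,\ X\in\N_i .
\end{equation}
Suppose that this fails for some $i$ and $X$. Let $G'\in\GG$ be obtained by replacing $N_i$ with $X$, and let $M'$ and $v'$ be its matrix and vector. By (\ref{WALK}), the vector $\delta=\one+M'v-v$ has $i$th entry $w_G(X)-v_i>0$, and its other entries are zero. Since $(I-M')(v'-v)=\delta$ and $G'$ converges,
\[
v'-v=\sum_{k\ge0}(M')^k\delta\ge\delta .
\]
This contradicts the choice of $G$, and (\ref{BELL}) follows.

We now verify (\ref{DUAL}) for every constituent $\con XY$ with $Y\ne\emptyset$. If $|Y|=1$, it is (\ref{BELL}). If $|Y|\ge2$, then in case (i)
\[
w_G(X)\le w_G(J_n)\le2\le\sum_{i\in Y}v_i .
\]
In cases (ii) and (iii), take $X_i\in\N_i$ with $X\subseteq\bigcup_{i\in Y}X_i$. By (\ref{WALK}) and (\ref{BELL}),
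\[
w_G(X)\le\sum_{i\in Y}w_G(X_i)\le\sum_{i\in Y}v_i .
\]
Lemma \ref{KEY}(b) gives $l\ge1/\max_{X\in\N_0}w_G(X)\ge L(p)$.

It remains to show that $l=0$ in case (iii) when $p$ is not subcritical. If some $p_j=0$, a unit mass on $\con\emptyset{\{j\}}$ is a solution of value $0$. Otherwise, the matrix $M$ of some $G\in\GG$ has spectral radius $\varrho\ge1$. By the Perron--Frobenius theorem for nonnegative matrices, there is a nonzero vector $x\ge0$ with $x^tM=\varrho x^t$, that is,
\[
r_j\sum_{i:\,i\to j}x_i=\varrho x_j,\qquad j\in J_n .
\]
For each $j$, put mass $x_j$ on $\con{N_j}{\{j\}}$ and add mass $(\varrho-1)x_j$ on $\con\emptyset{\{j\}}$. Then $\lambda(F_j)=\varrho x_j=r_j\lambda(V_j)$. Thus $\lambda$ is a solution of value $0$.
\end{proof}

\begin{remark}
The constant in the condition $\sum_i(1-p_i)\le1/2$ is best possible. Take $n=3$ and a space with five points, on which the members of the family have the truth values
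\[
\con{J_3}\emptyset,\quad\con\emptyset{\{1\}},\quad\con\emptyset{\{2\}},\quad\con\emptyset{\{3\}},\quad\con{\{3\}}{\{1,2\}} .
\]
This family is irredundant, and $L=T_0^H$. Let $r_1=r_2=\varepsilon>0$ and $r_3>1$. The masses $1,\,0,\,0,\,r_3(1+\varepsilon),\,\varepsilon$ form a solution which is positive on every $H_i$. Hence $p$ is coherent and
\[
l\le\frac1{1+r_3+\varepsilon(1+r_3)}<\frac1{1+r_3+2\varepsilon}=L(p).
\]
As $\varepsilon\to0$ and $r_3\to1$, the sum $q_1+q_2+q_3$ tends to $1/2$.
\end{remark}

\begin{example}
Let $A$, $B$, $C$ be the logically independent events ``penguin'', ``bird'', ``flies'', and let $\F_3=\{C|B,\ B|A,\ C^c|A\}$. The constituents are
\[
\con{\{1\}}\emptyset,\quad\con\emptyset{\{1\}},\quad\con{\{2,3\}}{\{1\}},\quad\con{\{3\}}{\{2\}},\quad\con{\{1,2\}}{\{3\}},\quad\con\emptyset{\{2,3\}} .
\]
The family is reducible, and the largest digraph in $\GG$ has $N_1=\{2,3\}$, $N_2=\{3\}$, $N_3=\{1,2\}$. Let $p$ be coherent with $d=p_1p_2+p_3-1>0$. The system $v=\one+Mv$ has the positive solution $v=(p_1,\,p_1p_2,\,p_3)/d$. This vector bounds the partial sums of $\sum_kM^k\one$, so $p$ is subcritical. By Theorem \ref{LOW}(ii),
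\[
l=\frac1{1+r_1v_1}=\frac{p_1p_2+p_3-1}{p_1p_2+p_3-p_1}.
\]
For $p_1=p_2=p_3=0.9$ we get $l=71/81\approx0.877$, whereas (\ref{GS}) gives $0.7$.
\end{example}

\subsection{The Upper Bound}
Let $\mathcal Y=\{Y\ne\emptyset:\con\emptyset Y\ne\emptyset\}$. We put $U(p)=\max_{Y\in\mathcal Y}S_0^H(p_Y)$, with $U(p)=0$ if $\mathcal Y$ is empty.

\begin{theorem}\label{UP}
Suppose that $F_i\ne\emptyset$ and $\con{\{i\}}\emptyset\ne\emptyset$ for all $i\in J_n$, and let $p$ be coherent. Then $u=U(p)$ in each of the following cases:
\begin{itemize}
\item[(i)] $S_0^H(p)\le1/2$, that is, $p\in[0,1)^n$ and $\sum_io_i\le1$;
\item[(ii)] for every constituent $\con XY$ with $Y\ne\emptyset$, the set $Y$ is contained in a member of $\mathcal Y$.
\end{itemize}
\end{theorem}
\begin{proof}
If some $p_i=1$, we are in case (ii). Then $i$ belongs to a member of $\mathcal Y$, so $U(p)=1$. A unit mass on $\con{\{i\}}\emptyset$ shows that $u=1$.

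Now let $p\in[0,1)^n$. Given $Y\in\mathcal Y$, put mass $1$ on $\con\emptyset Y$ and mass $o_i$ on $\con{\{i\}}\emptyset$ for each $i\in Y$. This is a solution of value $S_0^H(p_Y)$, so $u\ge U(p)$.

Conversely, let $\lambda$ be a normalized solution of value $z$. Summing the equations $\lambda(V_i)=o_i\lambda(F_i)$, we obtain
\begin{equation}\label{IDU}
z\le\sum_{X\in\N_0}\lambda(\con X\emptyset)\,|X|=\sum_{\con XY:\,Y\ne\emptyset}\lambda(\con XY)\Big(\sum_{i\in Y}o_i-|X|\Big).
\end{equation}
Let $\mu=\max_{Y\in\mathcal Y}\sum_{i\in Y}o_i$, with $\mu=0$ if $\mathcal Y$ is empty. In case (ii), each bracket in (\ref{IDU}) is at most $\mu$. The same holds in case (i): either $X=\emptyset$ and $Y\in\mathcal Y$, or $|X|\ge1$ and the bracket is nonpositive. Hence $z\le(1-z)\mu$, that is, $z\le U(p)$.
\end{proof}

\begin{remark}\label{OLD}
Under logical independence every $\con XY$ is possible. Theorems \ref{LOW}(iii) and \ref{UP}(ii) then apply, $\GG$ contains the complete digraph, and we recover (\ref{GS}). For the Or rule on logically independent events $E,H_1,\ldots,H_n$ the same two cases apply. The only digraph in $\GG$ is empty, and we recover the interval $[T_0^H(p),S_0^H(p)]$ of \cite{Gilio12,GS13}. For the family $\{A_i|A_1\cdots A_{i-1}H\}$ on logically independent events the only digraph is a linear order, and Theorem \ref{LOW}(ii) gives $l=T_P(p)$ on $(0,1]^n$.
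\end{remark}

\subsection{The Case of Logical Relations among the Consequents}
For $Z\subseteq J_n$ let $E_Z=\bigwedge_{i\in Z}E_i\wedge\bigwedge_{i\notin Z}E_i^c$, and define $H_Z$ in the same way.

\begin{theorem}\label{CONS}
Let $E_1,\ldots,E_n$ be any events which are neither impossible nor sure, and let $\mathcal E=\{Z:E_Z\ne\emptyset\}$. Assume that $E_ZH_{Z'}\ne\emptyset$ for all $Z\in\mathcal E$ and $Z'\subseteq J_n$. Then every $p\in[0,1]^n$ is coherent, and
\[
u=\max_{Z\in\mathcal E}S_0^H(p_{J_n\setminus Z}).
\]
If some $p_i=0$, then $l=0$. Otherwise $l$ is the minimum of $1/w_G(Z)$ over all $Z\in\mathcal E$ and all digraphs $G$ with $N_1,\ldots,N_n\in\mathcal E$.
\end{theorem}
\begin{proof}
The event $\con XY$ is possible exactly when some $Z\in\mathcal E$ contains $X$ and is disjoint from $Y$. In particular, $\con{\{i\}}\emptyset$ and $\con\emptyset{\{i\}}$ are possible. The masses $p_i$ and $q_i$ on these two constituents satisfy Theorem \ref{COH} for every $J$ containing $i$. So $p$ is coherent.

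If $\con XY$ is possible and $i\in Y$, then $\con X{\{i\}}$ and $\con\emptyset Y$ are possible too. Thus Theorems \ref{LOW}(iii) and \ref{UP}(ii) apply. Enlarging the sets involved gives the formula for $u$, and the formula for $l$ when $p$ is subcritical. In the remaining cases $l=0$. If $p\in(0,1]^n$ is not subcritical, then $w_G(\{j\})=\infty$ for some $j$ and some $G$ as in the statement. Choosing $Z\in\mathcal E$ with $j\in Z$ shows that the stated minimum is also $0$.
\end{proof}

\subsection{The Case of Logical Relations among the Antecedents}
Here $\con{\{i\}}\emptyset$ and $\con\emptyset{\{i\}}$ may be impossible, so we argue directly.

\begin{theorem}\label{ANT}
Let $H_1,\ldots,H_n$ be any possible events, and let $\mathcal A=\{Z\ne\emptyset:H_Z\ne\emptyset\}$. Assume that $H_ZE_{Z'}\ne\emptyset$ for all $Z\in\mathcal A$ and $Z'\subseteq J_n$. Then every $p\in[0,1]^n$ is coherent, and $l=\min_{Z\in\mathcal A}T_L(p_Z)$. Let $B=\{i:p_i<1\}$. If some $Z\in\mathcal A$ is disjoint from $B$, then $u=1$. Otherwise
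\[
u=\frac{\mu}{1+\mu},\qquad \mu=\min_y\ \max_{Z\in\mathcal A}\sum_{i\in Z\cap B}o_iy_i ,
\]
where $y\in[0,\infty)^B$ is subject to $\sum_{i\in Z\cap B}y_i\ge1$ for all $Z\in\mathcal A$.
\end{theorem}
\begin{proof}
Inside one atom $H_Z$, with $Z\in\mathcal A$, the events $E_i$ are logically independent. Every joint distribution on that atom with marginals $p_i$ gives a solution. This proves coherence. Choosing a distribution which attains the Fr\'echet lower bound for $\bigwedge_{i\in Z}E_i$, we also get $l\le T_L(p_Z)$. Conversely, a normalized solution of value $z$ satisfies
\[
1-z\le\sum_i\lambda(F_i)=\sum_iq_i\lambda(H_i)\le\max_{Z\in\mathcal A}\sum_{i\in Z}q_i .
\]

If $Z\cap B=\emptyset$, a unit mass on $\con Z\emptyset$ gives $u=1$. Otherwise, for every admissible $y$,
\[
z\le\sum_{i\in B}y_i\lambda(V_i)=\sum_{i\in B}y_io_i\lambda(F_i)\le(1-z)\max_{Z\in\mathcal A}\sum_{i\in Z\cap B}o_iy_i ,
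\]
so $u\le\mu/(1+\mu)$. By linear programming duality there are numbers $a_Z,b_Z\ge0$, $Z\in\mathcal A$, with
\[
\sum_Za_Z=\mu,\qquad\sum_Zb_Z=1,\qquad\sum_{Z\ni i}a_Z\le o_i\sum_{Z\ni i}b_Z\quad(i\in B).
\]
Put mass $a_Z$ on $\con Z\emptyset$ and mass $b_Z$ on $\con\emptyset Z$. Then $q_i\lambda(V_i)\le p_i\lambda(F_i)$ for all $i\in J_n$. For each $i$ in turn, move mass from constituents $\con XY$ with $i\in Y$ to $\con{X\cup\{i\}}{Y\setminus\{i\}}$, until equality holds for $i$. This changes neither the total mass nor $\lambda(V_j)$ and $\lambda(F_j)$ for $j\ne i$. It takes no mass from the constituents $\con X\emptyset$. The result is a solution of value at least $\mu/(1+\mu)$.
\end{proof}

\section{Further Aspects on Quasi Conjunction: Which T-norms and T-conorms Occur}
The next result assumes nothing about the family. Part (a) gives a lower bound which uses only relations between pairs of members.

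\begin{proposition}\label{EQ}
Let $p$ be a coherent assessment on any family $\F_n$.
\begin{itemize}
\item[(a)] Let $p\in(0,1]^n$, and let $G$ contain the arc $i\to j$ whenever $F_iV_j\ne\emptyset$. Then $l\ge T_G(p)$. If $p\in(0,1)^n$ and $T_G(p)>0$, equality holds if and only if $\con{J_n}\emptyset$ and all $\con{N_i}{\{i\}}$ are possible.
\item[(b)] We have $u\le S_0^H(p)$. If $p\in(0,1)^n$, equality holds if and only if $\con\emptyset{J_n}$ and all $\con{\{i\}}\emptyset$ are possible.
\end{itemize}
\end{proposition}
\begin{proof}
(a) We may assume that $G$ converges. If $\con XY$ is possible and $i\in Y$, then $X\subseteq N_i$, so $w_G(X)\le v_i$. Lemma \ref{KEY}(b) gives $l\ge T_G(p)$. If the listed events are possible, Lemma \ref{KEY}(a) gives equality.

Conversely, let $p\in(0,1)^n$ and let $\lambda$ be a normalized solution of value $z=T_G(p)>0$. By (\ref{IDL}), a constituent $\con XY$ of positive mass satisfies $w_G(X)=w_G(J_n)$ if $Y=\emptyset$, and $w_G(X)=\sum_{i\in Y}v_i$ otherwise. Since all $r_j$ and $v_j$ are positive, it must be $\con{J_n}\emptyset$ or some $\con{N_i}{\{i\}}$. All of these occur, because $z>0$ and $\lambda(F_i)=r_i\lambda(V_i)\ge r_iz>0$.

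(b) We may assume $p\in[0,1)^n$. Formula (\ref{IDU}) holds for every family, and it gives $z\le(1-z)\sum_io_i$. If $p\in(0,1)^n$ and equality holds, then $0<z<1$, and only $\con\emptyset{J_n}$ and the $\con{\{i\}}\emptyset$ carry mass. All of these occur, because $\lambda(V_i)=o_i(1-z)>0$. Conversely, the masses $1,o_1,\ldots,o_n$ on these constituents attain the bound.
\end{proof}

Take for $G$ the complete digraph. At an interior assessment with $T_L(p)>0$, each endpoint of (\ref{GS}) is then sharp exactly when $n+1$ specified events are possible.

We now show that the four t-norms met in \cite{GS13} are the only ones which can be the lower bound on the whole cube.

\begin{theorem}\label{FOUR}
Let $\F_n$ be any family on which every $p\in[0,1]^n$ is coherent.
\begin{itemize}
\item[(a)] If $l=T(p)$ for all $p$, where $T$ is a t-norm, then $T\in\{T_M,T_0^H,T_P,T_L\}$.
\item[(b)] If $u=S(p)$ for all $p$, where $S$ is a t-conorm, then $S\in\{S_M,S_0^H\}$.
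\end{itemize}
All six operations occur for $n=2$.
\end{theorem}
\begin{proof}
(a) If $p_i=1/2$ and $p_k=1$ for $k\ne i$, there is a solution of value $1/2$. It gives no mass to $F_k$ for $k\ne i$. So $\N_0$ and $\N_i$ are nonempty, and the family is irredundant.

Choose $G\in\GG$ such that $1\to2$ if some member of $\N_1$ contains $2$, and $2\to1$ if some member of $\N_2$ contains $1$. Let $p=(x,y,1,\ldots,1)$ with $x,y>0$. Only walks inside $\{1,2\}$ can have nonzero weight. By (\ref{THREE}), $G$ converges unless both arcs are present and $x+y\le1$.

Condition (\ref{DUAL}) now concerns only sets $Y\subseteq\{1,2\}$. It holds for $|Y|=1$ by the choice of $G$, and for $Y=\{1,2\}$ because then $w_G(X)=1$. Whenever $G$ converges, Lemma \ref{KEY} therefore gives
\[
T(x,y)=\min_{X\in\N_0}\frac1{w_G(X\cap\{1,2\})}.
\]
Since $T(x,1)=x$ and $T(1,y)=y$, each of the indices $1,2$ belongs to a member of $\N_0$.

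Suppose that some member of $\N_0$ contains both indices. By (\ref{THREE}), $T=T_0^H$ if there is no arc between $1$ and $2$, and $T=T_P$ if there is one. If there are two, then $T(x,y)=x+y-1$ for $x+y>1$, and $T=T_L$ by monotonicity.

Otherwise $1/T(x,y)=\max(w_G(\{1\}),w_G(\{2\}))$. With no arc we get $T=T_M$. With one arc, say $1\to2$, we get $1/T=\max(1+r_1+r_1r_2,\,1+r_2)$. This equals $5$ at $(r_1,r_2)=(2,1)$ and $4$ at $(1,2)$, which contradicts commutativity. With two arcs we have $w_G(\{i\})=(1+r_i)/(1-r_1r_2)$ for $i=1,2$, so $T(x,y)=(x+y-1)/\max(x,y)$ for $x+y>1$. This contradicts associativity, because
\[
T(T(0.9,0.9),0.8)=\tfrac{31}{40}\ne\tfrac{61}{81}=T(0.9,T(0.9,0.8)).
\]

(b) A solution gives no mass to $V_k$ when $p_k=0$. Hence $S(1/2,0)=S(0,1/2)>0$ implies that $\con{\{1\}}\emptyset$ and $\con{\{2\}}\emptyset$ are possible. Let $p=(x,y,0,\ldots,0)$ with $x,y<1$. If some $\con\emptyset Y$ with $Y\supseteq\{1,2\}$ is possible, the masses $o_1,o_2,1$ on these three constituents form a solution of value $S_0^H(x,y)$. Then $S=S_0^H$ by Proposition \ref{EQ}(b). Otherwise every normalized solution has $\lambda(F_1F_2)=0$, and its value satisfies
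\[
z\le o_1\lambda(F_1)+o_2\lambda(F_2)\le(1-z)\max(o_1,o_2).
\]
Thus $S\le S_M$. Every t-conorm is at least $S_M$, so $S=S_M$.

Finally, let $n=2$. Theorem \ref{CONS} gives $T_L$ and $S_0^H$ for logically independent consequents, and $T_0^H$ for equal consequents. Theorem \ref{ANT} gives $T_M$ and $S_M$ for incompatible antecedents. The family $\{A|H,B|AH\}$ gives $T_P$ (\cite[Section 3.2]{GS13}).
\end{proof}

\section{Lower and Upper Bounds for Quasi Disjunction}
Let $\F_n^c=\{E_i^c|H_i:\ i\in J_n\}$. When this family is irredundant, let $L^c$ be its function $L$.

\begin{corollary}
Let $p$ be coherent on $\F_n$, and let $[l',u']$ be the interval of its coherent extensions to $\QD(\F_n)$.
\begin{itemize}
\item[(a)] If $\F_n^c$ is irredundant and $\sum_ip_i\le1/2$, then $u'=1-L^c(q_1,\ldots,q_n)$.
\item[(b)] If $V_i\ne\emptyset$ and $\con\emptyset{\{i\}}\ne\emptyset$ for all $i$, and $T_0^H(p)\ge1/2$, then $l'=\min_{X\in\N_0}T_0^H(p_X)$, where an empty minimum is $1$.
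\end{itemize}
\end{corollary}
\begin{proof}
The conditional event $\QD(\F_n)$ is the negation of $\QC(\F_n^c)$. Passing to $\F_n^c$ exchanges $p_i$ with $q_i$ and $\con XY$ with $\con YX$. Apply Theorems \ref{LOW}(i) and \ref{UP}(i) to $\F_n^c$.
\end{proof}
The same exchange transfers the other results of Sections 3 and 4 to quasi disjunction.

\section{$n$-Conditional Events and Loop Rule}
Let $A_1,\ldots,A_n$ be logically independent, with indices taken modulo $n$. The premises of the Loop rule are the conditional events $E_i|H_i=A_{i+1}|A_i$. Their quasi conjunction is the $n$-conditional event
\[
A_1\cdots A_n\,|\,(A_1\vee\cdots\vee A_n)
\]
(\cite{Gilio04,GS13}). For $n=2$ its probability is $T_0^H(p_1,p_2)$ (\cite[Section 7]{GS13}). We determine the interval for every $n$. The construction for the upper bound is a circular colouring of a weighted cycle, in the sense of \cite{DZ96}.

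\begin{theorem}\label{LOOP}
Let $A_1,\ldots,A_n$ be logically independent. Every assessment $p_i=P(A_{i+1}|A_i)\in[0,1]$, $i\in J_n$, is coherent. If some $p_i=0$, then $l=u=0$. Otherwise
\[
l=\max\left(0,\ 1-\frac{\sum_{i=1}^n\sum_{k=1}^n(-1)^{k-1}q_iq_{i-1}\cdots q_{i-k+1}}{1-(-1)^nq_1\cdots q_n}\right)
\]
and
\[
u=\frac1{1+\chi},\qquad\chi=\max\left(\max_{i\in J_n}(r_i+r_{i+1}),\ \frac{r_1+\cdots+r_n}{\lfloor n/2\rfloor}\right).
\]
\end{theorem}
\begin{proof}
We have $\N_0=\{J_n\}$. The atom in which only $A_i$ is true is $\con\emptyset{\{i\}}$. Let $J\subseteq J_n$ be nonempty. If $p_j=0$ for some $j\in J$, put mass $1$ on $\con\emptyset{\{j\}}$. Otherwise put mass $1$ on $\con{J_n}\emptyset$ and mass $r_j$ on $\con\emptyset{\{j\}}$ for $j\in J$. In both cases the condition of Theorem \ref{COH} holds, so $p$ is coherent. If $p_i=0$, every solution has $\lambda(V_i)=0$, and hence value $0$. From now on let $p\in(0,1]^n$.

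\emph{Lower bound.} Put $N_i=J_n\setminus\{i,i+1\}$. The atom in which only $A_{i+1}$ is false is $\con{N_i}{\{i\}}$. Moreover, $X\subseteq N_i$ for every constituent $\con XY$ with $i\in Y$. So the family is reducible, and Theorem \ref{LOW}(iii) gives $l=T_G(p)$ for this digraph $G$.

The maps $t\mapsto q_i(1-t)$ are contractions of $[0,1]$. Hence the cyclic system $x_i=q_i(1-x_{i-1})$ has a unique solution in $[0,1]^n$. After $n$ substitutions we find
\[
x_i=\frac{\sum_{k=1}^n(-1)^{k-1}q_iq_{i-1}\cdots q_{i-k+1}}{1-(-1)^nq_1\cdots q_n}.
\]
Let $s=1-\sum_ix_i$. As $i\to j$ exactly when $i\notin\{j-1,j\}$, we have
\[
p_jx_j=q_j(1-x_{j-1}-x_j)=q_j\Big(s+\sum_{i:\,i\to j}x_i\Big).
\]
Lemma \ref{LIN} in \ref{APP} gives $T_G(p)=\max(0,s)$.

\emph{Upper bound.} Let $m=\lfloor n/2\rfloor$. A normalized solution of value $z$ satisfies $\lambda(F_i)=r_i\lambda(V_i)\ge r_iz$. The events $F_i$ and $F_{i+1}$ are incompatible, so at most $m$ of the $F_i$ are true together. Therefore $z(r_i+r_{i+1})\le1-z$ and $z\sum_ir_i\le m(1-z)$. This gives $z\le1/(1+\chi)$.

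If $\chi=0$, then $l=u=1$. Let $\chi>0$. As the numbers $g_i$ range over the intervals $[0,\chi-r_i-r_{i+1}]$, the sum $\sum_i(r_i+g_i)$ takes every value between $\sum_ir_i$ and $n\chi-\sum_ir_i$. Since
\[
\sum_ir_i\le m\chi\le(n-m)\chi\le n\chi-\sum_ir_i ,
\]
we can choose the $g_i$ so that this sum is $m\chi$.

On a circle of length $\chi$, lay out half-open arcs $D_1,\ldots,D_n$ of lengths $r_1,\ldots,r_n$ in succession, leaving a gap $g_i$ after $D_i$. The sequence closes after $m$ turns. Since $r_i+g_i+r_{i+1}\le\chi$, the arcs $D_i$ and $D_{i+1}$ are disjoint for every $i$ modulo $n$. Send each point of $\bigcup_iD_i$ to the atom in which $A_i$ is true exactly when the point lies in $D_i$. Transport arc length by this map, and add mass $1$ on $A_1\cdots A_n$. Then $\lambda(V_i)=1$ and $\lambda(F_i)=r_i$ for all $i$, and the total mass is at most $1+\chi$. So $\lambda$ is a solution of value at least $1/(1+\chi)$.
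\end{proof}

\begin{example}
If all $p_i$ equal $1-\varepsilon$, with $0\le\varepsilon<1$, then $x_i=\varepsilon/(1+\varepsilon)$ and
\[
l=\max\Big(0,\frac{1-(n-1)\varepsilon}{1+\varepsilon}\Big).
\]
For $n=5$ and $\varepsilon=0.1$ the exact interval is $[6/11,\,18/23]\approx[0.545,\,0.783]$. The interval (\ref{GS}) is $[1/2,\,45/46]\approx[0.5,\,0.978]$.
\end{example}

\section{Conclusions}
For irredundant families with total uncertainty at most $1/2$, the exact lower bound for quasi conjunction depends only on the constituents which falsify at most one premise. It is given by the walk formula (\ref{DEFL}). Under the structural conditions of Theorems \ref{LOW}(iii) and \ref{UP}(ii), both endpoints are determined for every coherent assessment, and logical independence is one special case. We have also found the full interval for relations among consequents only, for relations among antecedents only, and for the Loop rule.

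We have not given an exact formula for redundant families in general; these include the inclusion chains of \cite{GS13}. Nor have we determined the upper bound for all irredundant families. The Loop rule suggests that, at high probabilities, the latter question involves fractional colourings.

\appendix
\section{Walk sums and t-norms}\label{APP}
\begin{lemma}\label{LIN}
Let $p\in(0,1]^n$ and let $G$ be a digraph. Suppose that a real number $s$ and numbers $x_1,\ldots,x_n\ge0$ satisfy
\[
s+\sum_jx_j=1,\qquad x_j=r_j\Big(s+\sum_{i:\,i\to j}x_i\Big)\quad(j\in J_n).
\]
Then $T_G(p)=\max(0,s)$.
\end{lemma}
\begin{proof}
Suppose that $G$ converges. Multiply the $j$th equation by $v_j$ and sum over $j$. By (\ref{WALK}),
\[
\sum_jv_jx_j=s\,(w_G(J_n)-1)+\sum_ix_i(v_i-1).
\]
Hence $s\,w_G(J_n)=1$, and $T_G(p)=s>0$.

If $s>0$, induction on $k$ shows that $x_j/s$ is at least the total weight of the walks with at most $k$ vertices which end at $j$. So $G$ converges. Thus, if $G$ does not converge, we have $s\le0$ and $T_G(p)=0$.
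\end{proof}

We can now verify (\ref{THREE}). With no arcs, the walks are single vertices, and $w_G(J_n)=1+\sum_ir_i$. For a linear order, the walks correspond to the nonempty subsets of $J_n$, and $w_G(J_n)=\prod_i(1+r_i)=1/\prod_ip_i$. For the complete digraph, Lemma \ref{LIN} applies with $x_j=q_j$ and $s=1-\sum_jq_j$.

\end{document}
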